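# A SQUARE ROOT LAW FOR THE INTERVAL SECANT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.**

The interval secant method encloses the zero of a function whose derivative lies in a known interval $[\underline m,\bar m]$ with $\underline m>0$. The known bound for its global convergence factor is $1-1/K$, where $K=\bar m/\underline m$. For exact arithmetic and fixed derivative bounds, we show that the true worst-case factor is $1-\sqrt{8/(9K)}+O(1/K)$ as $K\to\infty$. It is found in closed form for $K\le4$ and for $K\ge8$, and close bounds are given for $4<K<8$. The square root is lost if the secant step is replaced by Newton's step or by inverse quadratic interpolation.

&nbsp;

Let $f$ be a $C^2$ function with a zero $x^*$ in an interval $x$, and let $m\not\ni0$ be an interval containing the values of $f'$ on $x$. The interval secant method of Neumaier [7] encloses $x^*$ by the mean value theorem and moves each secant point into the current enclosure. For each fixed $f$ it converges superlinearly, but the onset of this behaviour depends on $f''$, about which nothing is known. The only uniform guarantee in [7] is that every step reduces the radius by the factor $1-1/K$, where $K$ is the ratio of the derivative bounds. This estimate is taken from Alefeld and Herzberger [1] and holds for *any* choice of points in the enclosures. We ask what the secant points contribute to the global convergence. The answer is that they reduce the worst-case number of steps per digit from the order $K$ to the order $\sqrt K$, and we find the exact convergence factor unless $4<K<8$. Newton's formula and inverse quadratic interpolation, although locally faster, give no such reduction.

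As in [7], an interval $x$ has endpoints $\underline x,\bar x$ and radius $\varrho(x)$. Arithmetic is exact, and $m$ is a nondegenerate interval which is not updated. Multiplying $f$ and $m$ by a constant does not change the iteration, so we take $m=[1,K]$ with $K>1$. Thus

$$1\le f'(t)\le K\qquad\text{for all }t\in x. \tag{1}$$

We put $k:=1/K$ and $\theta:=1-k$; the number $\theta$ is the constant $2q$ of [7]. Writing $t_i$ for the points and $y_i:=f(t_i)$ for the values, the algorithm reads as follows.

**Interval secant method** [7]:
Put $t_0:=\underline x$, $t_1:=\bar x$, $x_1:=x$. For $i=1,2,\dots$ compute

$$x_{i+1}:=(t_i-y_i/m)\cap x_i,\qquad s_i:=\frac{y_i-y_{i-1}}{t_i-t_{i-1}},\qquad r_i:=t_i-\frac{y_i}{s_i},$$

and let $t_{i+1}$ be the point of $x_{i+1}$ nearest to $r_i$.

All $x_i$ contain $x^*$. If $y_i=0$ for some $i\ge1$, then $x_{i+1}$ is the point $x^*$, and we take all later intervals equal to it. Otherwise $t_i\notin x_{i+1}$, and the next step is well defined. The worst case after $n$ steps is measured by

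$$E_n:=\sup\ \varrho(x_{n+1})/\varrho(x), \tag{2}$$

the supremum being taken over all nondegenerate $x$ and all $f\in C^2(x)$ which satisfy (1) and have a zero in $x$. The estimate of [1] and [7] is

$$E_n\le\theta^n. \tag{3}$$

Our bounds involve the numbers

$$\gamma_0:=1-\sqrt{k\theta},\qquad \gamma_1:=\frac{\theta}{\sqrt{1+\theta}},\qquad \gamma_2:=\frac{\theta}{\bigl(1+\sqrt{1-\theta^2}\,\bigr)^{2/3}}, \tag{4}$$

$$\underline\gamma:=\max(\gamma_1,\gamma_2),\qquad 
\bar\gamma:=\begin{cases}\underline\gamma&\text{if }K\le4,\\ \max(\gamma_0,\underline\gamma)&\text{if }K>4.\end{cases} \tag{5}$$

We shall prove that $\underline\gamma^{\,n+3}\le E_n\le6\bar\gamma^{\,n}$.

We begin with the upper bound. In Propositions 1–3 all indices are at least $1$, and the values $y_i$ concerned are nonzero. Put

$$v_i:=|y_i|,\qquad h_i:=|t_{i+1}-t_i|,\qquad u_i:=v_i/h_i,$$

and let $M_i$ be the distance from $t_i$ to the more remote endpoint of $x_{i+1}$.

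**PROPOSITION 1.** *We have $1\le s_i\le u_i\le K$ and*

$$h_i\le M_i\le v_i,\qquad 2\varrho(x_{i+1})\le\theta M_i. \tag{6}$$

*If $y_iy_{i+1}>0$ then*

$$h_i=v_i/s_i,\qquad v_{i+1}=(s_i-s_{i+1})h_i,\qquad M_{i+1}\le M_i-h_i. \tag{7}$$

*If $y_iy_{i+1}<0$ then*

$$v_{i+1}=(s_{i+1}-u_i)h_i,\qquad M_{i+1}\le(1-ku_i)h_i,\qquad h_{i+1}\le\Bigl(1-\frac{u_i}{u_{i+1}}\Bigr)h_i. \tag{8}$$

PROOF. Let $y_i>0$; the other case is symmetric. Since $t_i\in x_i$,

$$x_{i+1}=[t_i-M_i,\ t_i-kv_i],\qquad kv_i\le M_i\le v_i.$$

By (1), $1\le s_i\le K$, and hence $h_i=\min(v_i/s_i,M_i)\ge kv_i$. This gives the first assertions.

If $y_{i+1}>0$, then $t_{i+1}>x^*$ is not the left endpoint of $x_{i+1}$. Therefore $t_{i+1}=r_i$, and $x_{i+2}\subseteq[t_i-M_i,t_{i+1}]$. If $y_{i+1}<0$, then $x_{i+2}\subseteq[t_{i+1},t_i-kv_i]$. Together with $y_{i+1}=y_i-s_{i+1}h_i$, this proves (7) and the first two relations in (8). The third follows from $h_{i+1}=v_{i+1}/u_{i+1}$ and $s_{i+1}\le u_{i+1}$. ∎

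A single step may gain no more than (3) allows, so several steps must be considered together. We measure their effect by a weighted harmonic mean $\Psi_i$ of $M_i$ and $v_i$:

$$\frac1{\Psi_i}:=\frac{1-\alpha}{M_i}+\frac{\alpha}{v_i},\qquad \alpha:=\min(k,\tfrac14).$$

From (6) we obtain

$$M_i\le\Psi_i\le(1-\alpha)M_i+\alpha v_i\le v_i,\qquad \Psi_i\le\tfrac43M_i,\qquad h_i\le\Bigl(1-\alpha+\frac\alpha{u_i}\Bigr)\Psi_i. \tag{9}$$

We also use the abbreviations

$$g(u):=\frac{\theta u(1-ku)}{1+\theta u},\qquad \omega:=\frac{1-\sqrt k}{1+\sqrt k}=\frac{\theta}{(1+\sqrt k)^2}.$$

**PROPOSITION 2.** *If $y_iy_{i+1}<0$ and $y_{i+1}y_{i+2}>0$ then*

$$\Psi_{i+2}\le g(u_i)h_i. \tag{10}$$

PROOF. By homogeneity we may assume $h_i=1$. Put $u:=u_i$ and $\sigma:=s_{i+1}$. By (7) and (8), $h_{i+1}=1-u/\sigma$ and

$$\begin{aligned}M_{i+2}&\le A(\sigma):=(1-k\sigma)\,u/\sigma,\\ v_{i+2}&=(\sigma-s_{i+2})(1-u/\sigma)\le B(\sigma):=(\sigma-1)(1-u/\sigma).\end{aligned} \tag{11}$$

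In particular $u<\sigma<K$. On this range $A$ decreases and $B$ increases, and both equal $g(u)$ at $\sigma_0:=1+\theta u$. For $\sigma\le\sigma_0$ we therefore have $\Psi_{i+2}\le v_{i+2}\le g(u)$.

For $\sigma>\sigma_0$ we use $1/\Psi_{i+2}\ge\psi(\sigma)$, where $\psi:=(1-\alpha)/A+\alpha/B$. The function $\psi$ is convex, because

$$\frac1A=\frac{\sigma}{u(1-k\sigma)}\quad\text{and}\quad\frac1B=\frac1{\sigma-u}+\frac1{(\sigma-u)(\sigma-1)}$$

are convex. Since $A'=-u/\sigma^2$ and $B'=1-u/\sigma^2$,

$$\psi'(\sigma_0)=(u/\sigma_0^2-\alpha)/g(u)^2.$$

Now $\sigma_0^2/u=1/u+2\theta+\theta^2u$ is convex in $u$. Its values at $u=1$ and $u=K$ are $(1+\theta)^2<4$ and $K$, so it does not exceed $1/\alpha$. Hence $\psi'(\sigma_0)\ge0$, and $\psi(\sigma)\ge\psi(\sigma_0)=1/g(u)$. ∎

**PROPOSITION 3.** *If $y_j,\dots,y_{j+b}$ have the same sign and $b\ge1$, then*

$$\Psi_{j+b}\le\Bigl(\frac{K-1}{K-1+b}\Bigr)^bM_j. \tag{12}$$

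*If $y_iy_{i+1}<0$, the values $y_{i+1},\dots,y_{i+l}$ have the same sign, and $l\ge3$, then*

$$\Psi_{i+l}\le\omega^{l-1}h_i. \tag{13}$$

PROOF. Whenever $y_jy_{j+1}>0$, put $\delta_j:=s_j-s_{j+1}$. By (7), $0<\delta_j\le K-1$, so that $1/(1+\delta_j)\ge\alpha$. Since $M_{j+1}\le v_{j+1}$, relations (9) and (7) give

$$M_{j+1}\le\Psi_{j+1}\le\frac{\delta_jM_{j+1}+v_{j+1}}{1+\delta_j}\le\frac{\delta_j}{1+\delta_j}M_j. \tag{14}$$

A sum of consecutive $\delta_j$ is at most $K-1$, and $\ln(\delta/(1+\delta))$ is increasing and concave. Thus (12) follows from Jensen's inequality.

For (13) we use the normalization and notation of (11). With $\eta:=1-k\sigma$ and $\delta:=\delta_{i+1}$, we have $M_{i+2}/\eta\le u/\sigma$ and $M_{i+2}/\delta\le1-u/\sigma$. Adding these and applying the Cauchy–Schwarz inequality, we find

$$M_{i+2}\le\Bigl(\frac1\eta+\frac1\delta\Bigr)^{-1}\le\frac{\eta+k\delta}{(1+\sqrt k)^2}=\omega\,\frac{K-s_{i+2}}{K-1}.$$

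For $i+2\le j<i+l$ and $z:=1+\delta_j$,

$$\frac{\delta_j}{1+\delta_j}\cdot\frac{K-s_j}{K-s_{j+1}}\le\frac{\delta_j}{1+\delta_j}\Bigl(1-\frac{\delta_j}{K-1}\Bigr)=\frac{K+1-z-K/z}{K-1}\le\omega.$$

By (14) and induction,

$$\Psi_j\le\omega^{j-i-1}\frac{K-s_j}{K-1}\qquad(i+3\le j\le i+l).$$

This implies (13), since $s_{i+l}\ge1$. ∎

Next we compare the constants which have appeared.

**PROPOSITION 4.** *We have*

$$\omega\le1-\sqrt k\le\bar\gamma\le\theta\le\sqrt2\,\bar\gamma, \tag{15}$$

$$\Bigl(1-\alpha+\frac\alpha u\Bigr)g(u)\le\bar\gamma^{\,2},\qquad \Bigl(1-\frac1u\Bigr)g(u)\le\gamma_2^3\qquad(1\le u\le K), \tag{16}$$

$$\theta\omega^2\le\bar\gamma^{\,4}\qquad\text{if }K\ge2. \tag{17}$$

*Moreover, $\underline\gamma=\bar\gamma=\gamma_1$ for $K\le4$, and $\underline\gamma=\bar\gamma=\gamma_2$ for $K\ge8$.*

PROOF. Put $p:=\sqrt{1-\theta^2}=\sqrt{k(1+\theta)}$. Then $(1+p)^{2/3}\le1+\frac23\sqrt{2k}\le1+\sqrt k$, whence $\gamma_2\ge1-\sqrt k$. The other parts of (15) are immediate from (4) and (5).

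For (16), substitute $z:=1+\theta u$. Then

$$\Bigl(1-\frac1u\Bigr)g(u)=\frac1\theta\Bigl(1+p^2-kz-\frac{1+\theta}z\Bigr)\le\frac{(1-p)^2}{\theta}=\gamma_2^3, \tag{18}$$

with equality for $z=\sqrt{2K-1}$. Let $G(u):=(1-\alpha+\alpha/u)g(u)$, and note that $G(1)=\gamma_1^2$. If $K>4$, then $\alpha=k$ and

$$G(u)=1+k\theta-kz-\theta/z\le\gamma_0^2.$$

In particular $\gamma_1\le\gamma_0$ in this case. If $K\le4$, then $\alpha=\frac14$ and, for $u<K$,

$$\frac{G'(u)}{G(u)}=\frac{3-\theta}{(3u+1)(1+\theta u)}-\frac{k}{1-ku}.$$

This expression decreases with $u$. At $u=1$ it has the sign of $3\theta^2+3\theta-4$, which is negative for $\theta\le\frac34$. So $G(u)\le\gamma_1^2$, and (16) is proved.

For the remaining assertions we note that, by Taylor's formula,

$$(1+\tau)^{3/2}\ge1+\tfrac32\tau+\tfrac38\tau^2-\tfrac1{16}\tau^3\ge1+1.5\tau+0.34\tau^2\qquad(0\le\tau\le0.42). \tag{19}$$

To prove (17), put $\tau:=\sqrt k$ and $L:=(1-\tau^2)(1+\tau)^4$, so that $\theta\omega^2=\theta^4/L$. On the range $0.42\le\tau\le1/\sqrt2$, the function $\ln L$ is concave, and $L>3.34$ at both ends. Since $(1+\theta)^2<3.33$ there, we get $\theta\omega^2\le\gamma_1^4$.

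For $\tau\le0.42$, concavity in $\tau^2$ and a check at the endpoints give $(1-\tau^2)^{3/8}\ge1-0.4\tau^2$. Also $p\le\sqrt2\,\tau(1-\tau^2/4)$. Hence (19) yields

$$L^{3/8}-(1+p)\ge\tau\,(0.0857-0.06\tau-0.2465\tau^2-0.136\tau^3)\ge0,$$

which means $\theta\omega^2\le\gamma_2^4$. This proves (17).

The inequality $\gamma_2\le\gamma_1$ is equivalent to $(1+\theta)^3\le(1+p)^4$. It holds for $\theta=\frac34$, and so by monotonicity for all $K\le4$.

Finally let $K\ge8$; it remains to show $\gamma_0\le\gamma_2$. With $a:=(K-1)^{-1/2}<0.378$ we have $\gamma_0=\theta(1+a^3)/(1+a)$. So we must verify

$$(1+p)(1+a^3)^{3/2}\le(1+a)^{3/2}.$$

Here $p\le\frac12$, $(1+a^3)^{3/2}\le1+1.53a^3$, and

$$p=\frac{a\sqrt{2+a^2}}{1+a^2}\le\sqrt2\,a\,\frac{1+a^2/4}{1+a^2}\le1.42a-0.92a^3.$$

The left side is thus at most $1+1.42a+1.38a^3$. The claim follows from (19), because $0.08+0.34a-1.38a^2>0$ on $[0,0.378]$. ∎

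The cases of equality in these estimates lead to the following examples.

**PROPOSITION 5.** *For all $K>1$ and $n\ge1$ we have $E_n\ge\underline\gamma^{\,n+3}$.*

PROOF. We prescribe the pairs $(t_i,y_i)$ and use two observations.

First, finitely many pairs can be interpolated by a $C^\infty$ function satisfying (1) if the slopes between neighbouring points lie in $[1,K)$. Indeed, between two neighbours take $f'=1+(K-1)\beta$, where $0\le\beta\le1$ is smooth, vanishes near both ends, and has the required mean.

Second, by (1), $t-f(t)$ is nonincreasing and $t-kf(t)$ is nondecreasing. So the intervals $t-f(t)/m$ are nested as $t$ approaches $x^*$ from one side. Let $w_{i+1}$ be the intersection of the two intervals $t_j-y_j/m$ belonging to the last positive and the last negative value among $y_0,\dots,y_i$. Then $w_{i+1}\subseteq x_{i+1}$, and the algorithm accepts $r_i$ if $r_i\in w_{i+1}$. This is always so when $y_{i-1}y_i<0$, since $r_i=t_i-y_i/s_i=t_{i-1}-y_{i-1}/s_i$.

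*First example.* With $\mu:=\gamma_1^2$, put

$$t_0:=-\frac1{1+\theta+\theta^2},\qquad t_1:=t_0+1,\qquad y_0:=-1,\qquad y_1:=\theta,$$

and $(t_{i+2},y_{i+2}):=-\mu(t_i,y_i)$. Then $t_2=t_0+1/(1+\theta)$ and $t_3=t_2-\mu=t_0+k$, so that $t_0<t_3<0<t_2<t_1$. The slopes between neighbours among $t_0,\dots,t_{2j+1}$ are

$$1,\qquad K(1-\mu\theta),\qquad 1+\theta,$$

and all lie in $[1,K)$. We have $s_1=1+\theta$ and $s_2=1$, whence

$$r_1=t_2,\qquad r_2=t_3\in w_3=[t_2-\mu,\ t_2-k\mu].$$

Each later pair of steps is a scaled and reflected copy of the preceding pair. So the algorithm generates the prescribed points, and $2\varrho(x_{2j+1})\ge\theta\mu^j$. Thus $E_{2j}\ge\theta\gamma_1^{2j}$ for $j\ge1$.

*Second example.* Put

$$\lambda:=\gamma_2^3,\qquad z:=\sqrt{2K-1},\qquad u:=(z-1)/\theta,\qquad v:=u-1.$$

Then $1<u<z<K$, and equality in (18) says that $\lambda=v(1/z-k)$. Define

$$t_1:=\frac{kv}{1-\lambda},\qquad t_0:=t_1-1,\qquad t_2:=t_1-\frac vu,$$

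$$y_0:=-1,\qquad y_1:=v,\qquad y_2:=kv-\frac vu,$$

and $(t_{i+3},y_{i+3}):=\lambda(t_i,y_i)$. Then $t_4=t_1-kv$ and $t_3=t_4-\lambda=t_1-v/z$. As $t_3=\lambda t_0$, it follows that $t_0<t_2<t_3<0<t_4<t_1$. The slopes between neighbours among $t_0,\dots,t_{3j+1}$ are

$$1+kuv,\qquad 1,\qquad K(1-\lambda),\qquad u. \tag{20}$$

They lie in $[1,K)$, since $u<K$ and $0<\lambda\le\theta$. We have $s_1=u$, $s_2=z$ and $s_3=1$, whence

$$r_1=t_2,\qquad r_2=t_3,\qquad r_3=t_4\in w_4=[t_3+k\lambda,\ t_3+\lambda].$$

By similarity the algorithm again generates the prescribed points, and $E_{3j}\ge\theta\gamma_2^{3j}$ for $j\ge1$.

Since $E_n$ is nonincreasing and $\theta\ge\underline\gamma$, the proposition follows. ∎

The second example shows where the square root comes from. A value of size $v$ at one end of an interval of length $1$ lets the enclosure remove a piece of length $v/K$ there. For large $v$, the next two secant steps remove about $1/v$ each at the other end. The sum $v/K+2/v$ is smallest for $v=\sqrt{2K}$.

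**THEOREM.** *For all $K>1$ and $n\ge1$, the interval secant method satisfies*

$$\underline\gamma^{\,n+3}\le E_n\le6\,\bar\gamma^{\,n}. \tag{21}$$

*In particular, with $\theta=1-1/K$,*

$$\lim_{n\to\infty}E_n^{1/n}=\begin{cases}\theta\,(1+\theta)^{-1/2}&\text{if }1<K\le4,\\[1mm] \theta\,\bigl(1+\sqrt{1-\theta^2}\,\bigr)^{-2/3}&\text{if }K\ge8,\end{cases} \tag{22}$$

*and this factor equals $1-\sqrt{8/(9K)}+O(1/K)$ as $K\to\infty$.*

PROOF. By Propositions 4 and 5, only the upper bound in (21) remains to be shown; the expansion follows from $\sqrt{1-\theta^2}=\sqrt{2k}+O(k^{3/2})$. Write $\gamma:=\bar\gamma$ and $W:=2\varrho(x)$. We may assume that $y_1,\dots,y_n$ are nonzero.

Divide $1,\dots,n$ into maximal *runs* of consecutive indices on which $y_i$ has constant sign. Call the last index of a run *marked* if the run is the first one or has length at least $2$. We claim that, with $e=\exp 1$,

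$$\Psi_i\le eW\gamma^{i-1}\qquad\text{for every marked }i. \tag{23}$$

Let the first run have length $b+1$. Since $M_1\le W$, the case $b=0$ follows from (9). For $b\ge1$ we use (12) and $\gamma\ge1-\sqrt k=(K-1)/(K+\sqrt K)$:

$$\frac{\Psi_{b+1}}{W\gamma^b}\le\Bigl(1+\frac{\sqrt K+1-b}{K-1+b}\Bigr)^b\le\exp\frac{(\sqrt K+1)^2}{4K}\le e.$$

Now suppose that (23) holds for a marked index $i<n$, and that the sign changes after each of the indices $i,\dots,j$, where $j=i+a$ and $a\ge0$. By (8), $u_i<\dots<u_j$. For $\xi,\eta\in(0,1)$ with $\xi\eta\ge k$ we have

$$(1-\xi)(1-\eta)\le(1-\sqrt{\xi\eta})^2\le\omega(1-\xi\eta).$$

Applying this repeatedly to the last inequality in (8), we obtain

$$h_j\le\omega^{a-1}(1-1/u_j)\Psi_i\qquad\text{if }a\ge1. \tag{24}$$

In view of (15) it follows, also for $a=0$, that

$$h_j\le\theta\gamma^{a-1}\Psi_i. \tag{25}$$

Suppose that a run of length $l\ge2$ begins at $j+1$, so that $j+l$ is the next marked index. We show that

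$$\Psi_{j+l}\le\gamma^{a+l}\Psi_i. \tag{26}$$

For $l=2$ and $a=0$, this follows from (10), the last inequality in (9), and the first in (16). For $l=2$ and $a\ge1$, it follows from (10), (24), and the second inequality in (16).

For $l\ge3$ it suffices by (25) to show that $\Psi_{j+l}\le\gamma^{l+1}h_j/\theta$. If $K\ge2$, this is a consequence of (13), (17) and $\omega\le\gamma$. If $K<2$, then

$$\frac{K-1}{K+1}=\frac\theta{2-\theta}\le\frac{\gamma_1^2}\theta\le\gamma_1.$$

Since $M_{j+1}\le\theta h_j$ by (8), inequality (12) gives

$$\Psi_{j+l}\le\theta(\gamma_1^2/\theta)^{l-1}h_j\le\gamma_1^{l+1}h_j/\theta.$$

Thus (26) holds in all cases, and (23) follows by induction.

If $n$ is marked, then $M_n\le eW\gamma^{n-1}\le eW\theta\gamma^{n-2}$. Otherwise $n=j+1$, where $i$ is the last marked index and $j=i+a$ is as above. Using (8), together with (24) and $(1-ku)(1-1/u)\le\theta\omega$ when $a\ge1$, we find

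$$M_n\le(1-ku_j)h_j\le\theta\omega^a\Psi_i\le eW\theta\gamma^{n-2}.$$

In both cases (6) and (15) yield

$$2\varrho(x_{n+1})\le eW\theta^2\gamma^{n-2}\le2eW\gamma^n,$$

and $2e<6$. ∎

Some values of the constants, rounded to four places, are:

| $K$ | 2 | 4 | 5 | 6 | 7 | 8 | 100 | $10^4$ |
|---|---|---|---|---|---|---|---|---|
| $\theta$ | .5000 | .7500 | .8000 | .8333 | .8571 | .8750 | .9900 | .9999 |
| $\bar\gamma$ | .4082 | .5669 | .6000 | .6273 | .6501 | .6725 | .9066 | .9906 |
| $\underline\gamma$ | .4082 | .5669 | .5963 | .6215 | .6498 | .6725 | .9066 | .9906 |

For $K\ge8$ and $0<\varepsilon<1$, the least $N$ with $E_N\le\varepsilon$ satisfies

$$c_K\ln\frac1\varepsilon-3\le N\le c_K\ln\frac6\varepsilon+1,\qquad c_K:=\frac1{\ln(1/\gamma_2)}=\sqrt{\frac{9K}8}+O(1).$$

For example, $K=10^4$ and $\varepsilon=10^{-8}$ give $1944\le N\le2137$, whereas (3) guarantees this accuracy only after about $184\,000$ steps. The lower bound does not conflict with superlinear convergence, since the smooth functions of Proposition 5 depend on $n$.

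REMARK. The exact factor for $4<K<8$ is not determined here in general, and it is not always $\underline\gamma$. To see this, suppose in the situation of (11) that $\sigma\ge1+\theta u$ and $s_{i+2}=1$. Then

$$t_{i+3}=t_i-ky_i,\qquad h_{i+2}=Ah_i,\qquad u_{i+2}=B/A.$$

The first example repeats this pair of steps with $u=1$ and $\sigma=1+\theta$. Near these values, the equation $B=uA$ defines a function $\sigma(u)$ with $\sigma'(1)=\theta(1+2\theta)/(1+\theta)$. Along this curve,

$$\frac{dA}{du}\Big|_{u=1}=\frac{\theta(\theta^3+2\theta^2-\theta-1)}{(1+\theta)^3}.$$

Take $u$ slightly larger than $1$. Keep the first pair of steps of the example, choose $\sigma$ in the second pair so that $B/A=u$, and use $\sigma(u)$ from then on. The slopes between neighbours which were equal to $1$ remain so. The others take finitely many values and stay in $(1,K)$ by continuity. Hence $\liminf E_n^{1/n}\ge\sqrt A>\gamma_1$ whenever the above derivative is positive. This happens for $K=11/2$, where $\underline\gamma=\gamma_1$.

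It is observed in [7] that $r_i$ may be computed from any local formula of high order without loss of that order. The global speed, however, depends strongly on the formula.

**PROPOSITION 6.** *If the algorithm uses Newton's formula $r_i=t_i-y_i/f'(t_i)$, then $E_n=\theta^n$. If it uses one secant step, followed by inverse quadratic interpolation at the last three points, then for all sufficiently large $K$ and all $n\ge1$,*

$$\tfrac13(1-10/K)^{n/4}\le E_n\le\theta^n.$$

PROOF. The upper bound (3) holds for both methods.

For Newton's formula take $x=[0,1]$, $1<c<K$, and $t_i=(1-ck)^{i-1}$ for $1\le i\le n$. There is a smooth $f$ satisfying (1) with $f(0)=0$, $f(t_i)=ct_i$ and $f'(t_i)=K$. The algorithm generates these points and gives $x_{n+1}=[0,(1-ck)^n]$. Now let $c\to1$.

For inverse quadratic interpolation put $\nu:=(1-5(1-\theta^2))^{1/2}$ and

$$(t_0,y_0)=(t_3,y_3):=(-1,-5),\qquad(t_4,y_4):=(-1+5k,\,-5\theta).$$

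Require $(t_{i+2},y_{i+2})=-\nu(t_i,y_i)$ for $i\ge2$. Choose $(t_1,y_1)$ on the line of slope $1$ through $(t_2,y_2)$ so that the secant point $r_1$ equals $t_2$. Then

$$t_4=t_3-ky_3,\qquad t_5=t_2-ky_2.$$

As $K\to\infty$, we have $(t_2,y_2)\to(1,5)$ and $(t_1,y_1)\to(13/3,25/3)$. The slopes between neighbours on the same side of $0$ are $1$ and $5+4/\theta$. The slope across $0$ tends to $5$, uniformly in the number of points used (at least four). So for large $K$ every such initial part of the data comes from a smooth $f$ satisfying (1).

Inverse interpolation gives

$$r_2=r_3\to-\tfrac32,\qquad r_4\to2,\qquad r_5\to2,$$

and $r_{i+2}=-\nu r_i$ for $i\ge4$. For large $K$ the algorithm therefore produces $x_3=[t_3,t_5]$, $x_4=[t_4,t_5]$, and $x_{i+2}=-\nu x_i$ for $i\ge3$. In each of these intervals it selects the prescribed endpoint. Consequently

$$E_{2j+2}\ge\nu^j\,\frac{1+\nu}{t_1-t_0}\qquad(j\ge0).$$

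The fraction tends to $3/8$, and $\nu^2\ge1-10/K$. This proves the lower bound. ∎

The interval step is needed for the square root as well. The points of the second example of Proposition 5 are ordinary secant iterates, and each lies strictly between the latest points with values of opposite sign. For large $K$, by (20), they can be realized with $1\le f'\le K'$, where $K':=K(1-\lambda)+1\sim\sqrt{8K}$. In terms of this bound, $1-\lambda\sim8/K'$. So a safeguard which acts only when the secant point leaves the sign bracket may need a number of steps per digit proportional to the ratio of the derivative bounds.

Gal and Miranker [5] showed that the best worst-case factor of any sequential method with these slope bounds is $\theta/2$. It is attained by evaluating at midpoints [1], and by (21) the interval secant method does not reach it for any $K$. Oliveira and Takahashi [8] combine the worst case of bisection with superlinear convergence by a different algorithm. Later enclosure methods, such as those of Alefeld, Potra and Shi [2] and Alefeld, Potra and Völker [3], aim at high asymptotic efficiency. We know of no earlier improvement of (3) for the method of [7].

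The signs in our first example follow the pattern of the four-point cycles of the unprotected secant method; see Burdakov, Dai and Huang [4] and Garijo and Jarque [6]. Matching a telescoping estimate with a self-similar orbit is also a known device. Yang and Yuan [9] use it to obtain the sharp factor $(K-1)/(K+1)$ for the Barzilai–Borwein method, a multidimensional relative of the secant method, on quadratics with condition number $K$.
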